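# Critical gains for consensus of continuous-time multi-agent systems with switching topologies, time-delays and multiplicative noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a constant consensus gain $k$ can be when integrator agents measure relative states with a time-delay $\tau_1$ in the measurement term and a time-delay $\tau_2$ in a multiplicative noise term. The gain must work on every uniformly jointly connected network of a given class with in-degrees at most $d$ and noise intensities at most $\sigma$, whatever the number of agents and the state dimension. For fixed digraphs, $k(\sigma^2+2d\tau_1)<1$ suffices for every $\tau_2$. Under switching, this independence of $\tau_2$ fails. For switching undirected or balanced graphs, the critical gain is $\tau_2^{-1/2}(\log\tau_2)^{-1/2+o(1)}$ as $\tau_2\to\infty$. For switching digraphs it is zero if $\tau_2<\tau_1$. Otherwise we determine it up to absolute constants, and it is asymptotic to $\log\tau_2/(d\tau_2)$. These laws hold for mean square and almost sure, weak and strong consensus. Under explicit gain bounds, we also give necessary and sufficient consensus conditions for arbitrary deterministic switching in two cases: balanced graphs with a common constant measurement delay, and digraphs whose noise delays are at least their measurement delays.

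## 1 Introduction

A distributed protocol is most useful when its gain can be chosen from local data. An agent may know how many neighbors it has and how slow and noisy its channels are. It rarely knows the size of the network or the future of its topology. We determine which constant gains can be certified from such local data.

Noise-free networks have been studied extensively. Olfati-Saber and Murray (2004) and Bliman and Ferrari-Trecate (2008) found delay margins for undirected graphs, and Münz, Papachristodoulou and Allgöwer (2010) treated heterogeneous delays in the frequency domain. For switching graphs, Moreau (2004) proved consensus under uniform joint connectivity, and Hendrickx and Tsitsiklis (2013) characterized it for cut-balanced graphs. Proskurnikov and Calafiore (2023) studied the robustness of such criteria to communication delays.

For multiplicative noises without delays, Li, Wu and Zhang (2014) proved small gain theorems on undirected graphs. Ni and Li (2013) treated fixed digraphs, with a gain bound involving a Lyapunov matrix of the whole graph. They also treated jointly connected switching balanced graphs with a dwell time. Li and Wang (2018) considered random graphs in discrete time with decreasing gains. For autonomous linear equations with delayed diffusion, Appleby and Tai (2026) gave a spectral criterion for mean square stability.

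The closest work is that of Zong, Li and Zhang (2019), whose two-delay model we use. For a fixed connected undirected graph with $N$ nodes and largest Laplacian eigenvalue $\lambda_N$, they proved mean square and almost sure consensus when $k(\lambda_N\tau_1+\frac{N-1}{N}\sigma^2)<1$. They stressed that $\tau_2$ is absent from this condition, and they asked what happens for directed graphs, switching graphs and unequal delays.

The answer depends on the class of topologies. The critical gain below refers to common constant delays and to all uniformly jointly connected networks in the class (Definition 2.3). Our contributions are as follows.

1) *Fixed digraphs.* Let the measurement delays be constant, but possibly different on each channel, and let the noise delays be bounded and time-varying. If $k(\sigma^2+2d\tau_1)<1$, stochastic consensus is equivalent to the existence of a spanning tree.

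2) *Switching digraphs.*

- The critical gain is zero if $\tau_2<\tau_1$. If $\tau_2\ge\tau_1$, it is of order $\min\{1/(d\tau_1),\ \log(1+d\tau_2/\sigma^2)/(d\tau_2)\}$.
- Below an explicit bound of this order, mean square consensus is equivalent to noise-free consensus for arbitrary switching. All delays may vary with time and channel, provided each noise delay is at least the corresponding measurement delay.

3) *Switching undirected or balanced graphs.*

- The critical gain is $\tau_2^{-1/2}(\log\tau_2)^{-1/2+o(1)}$ as $\tau_2\to\infty$.
- Below an explicit bound, and with a common constant measurement delay, all four notions of consensus are equivalent to connectivity of the graph of edges that are active for an infinite total time.

The sufficient conditions come from estimates, independent of $N$, of the noise power generated by one impulse. The necessary conditions come from periodic networks that fail to reach consensus with probability one.

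Section 2 formulates the problem. Sections 3, 4 and 5 treat the three classes. Section 6 derives the critical gains, and Section 7 concludes.

**Notations:** $\mathbf 1$ is the vector of ones, $e_l$ is the $l$th unit vector, and $\|\cdot\|$ is the Euclidean norm. We write $1\{\cdot\}$ for an indicator and $u_+=\max\{u,0\}$. The spectral radius is $\operatorname{spr}(\cdot)$. Unnumbered constants $C,c$ may change from line to line.

## 2 Problem formulation

Agent $i\in\mathcal V=\{1,\dots,N\}$ has state $x_i(t)\in\mathbb R^n$, and $\Delta_{ji}=x_j-x_i$. The digraph $\mathcal G(t)$ has adjacency matrix $[a_{ij}(t)]$ and Laplacian $\mathcal L(t)$. If $a_{ij}(t)=1$, we say that $i$ *listens to* $j$. The graph is *balanced* if $\mathbf 1^T\mathcal L(t)=0$. For $t\ge t_0\ge0$ and a gain $k>0$, consider

$$dx_i(t)=k\sum_j a_{ij}(t)\Big[\Delta_{ji}(g_{ij}(t))\,dt+f_{ji}\big(\Delta_{ji}(h_{ij}(t))\big)\,dw_{ji}(t)\Big].\tag{1}$$

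The following assumptions are in force throughout, with $\sigma>0$ and an integer $d\ge1$.

**Assumption 2.1.** The $w_{ji}$ are independent scalar Brownian motions. Each $f_{ji}:\mathbb R^n\to\mathbb R^n$ is Lipschitz and satisfies $\|f_{ji}(x)\|\le\sigma\|x\|$.

**Assumption 2.2.** The functions $a_{ij},g_{ij},h_{ij}$ are deterministic and measurable, with $a_{ij}(t)\in\{0,1\}$, $a_{ii}=0$, $\sum_ja_{ij}(t)\le d$, $g_{ij}(t)\in[t-\tau_1,t]$ and $h_{ij}(t)\in[t-\tau_2,t]$.

Let $\tau=\max\{\tau_1,\tau_2\}$. Initial data are deterministic and continuous on $[t_0-\tau,t_0]$. The delays are *uniform* if $g_{ij}(t)=t-\tau_1$ and $h_{ij}(t)=t-\tau_2$.

**Definition 2.1.** The agents reach mean square (almost sure) *weak consensus* if, for every $t_0$ and all initial data, every $\Delta_{ji}(t)$ tends to zero in $L^2$ (almost surely). The consensus is *strong* if all $x_i(t)$ converge in the same sense to a common random vector. *Noise-free consensus* means weak consensus of (1) with all $f_{ji}=0$.

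**Definition 2.2.** The topology is *uniformly jointly connected* (UJC) if there are $T_0,\delta_0>0$ such that, for each $t$, the edges with $\int_t^{t+T_0}a_{ij}\ge\delta_0$ form a digraph containing a spanning tree.

**Definition 2.3.** Fix $d,\sigma,\tau_1,\tau_2$, a class of topologies and one of the four notions of stochastic consensus. A gain is *admissible* if (1) with uniform delays reaches consensus for all $N$, $n$, $f_{ji}$ and all UJC topologies in the class. The *critical gain* is the supremum of the admissible gains, and is zero if there are none. For fixed digraphs and for switching undirected, balanced and directed graphs, it is denoted by $k^*_{\rm fix}$, $k^*_{\rm und}$, $k^*_{\rm bal}$ and $k^*_{\rm dir}$, respectively.

Put $\alpha_{ij}=ka_{ij}$, $D=kd$ and $\varepsilon=k\sigma^2$. The noise-free equation is

$$\dot z_i(t)=(\mathcal Az)_i(t):=\sum_j\alpha_{ij}(t)(z_j-z_i)(g_{ij}(t)).\tag{2}$$

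Let $\Gamma(t,s)$ be its resolvent matrix: $\Gamma(t,s)=0$ for $t<s$, $\Gamma(s,s)=I$, and the columns solve (2) for $t>s$. Then $\Gamma(t,s)\mathbf 1=\mathbf 1$ for $t\ge s$. If $v$ is right continuous, locally of bounded variation and zero before $s$, the variation of constants formula reads

$$v(t)=\int_{[s,t]}\Gamma(t,u)\big(dv(u)-\mathcal Av(u)\,du\big).\tag{3}$$

In particular, let $z$ be a scalar solution of (2) and let $\omega$ be the maximum of $|z_i-z_j|$ over $i,j$ and $[t_0-\tau,t_0]$. For $t\ge t_0$,

$$z(t)=z_1(t_0)\mathbf 1+\Gamma(t,t_0)\big(z(t_0)-z_1(t_0)\mathbf 1\big)+\int_{t_0}^{t_0+\tau_1}\Gamma(t,u)F(u)\,du,\tag{4}$$

where $F$ collects the terms of (2) with $g_{ij}(u)<t_0$, so that $|F_i|\le D\omega$.

Let $M_i$ be the martingale part of $x_i$, and let $q_i(t)=\frac{d}{dt}\mathbb E\|M_i(t)\|^2$ be its power. Then $x(t)=x^0(t)+\int_{t_0}^t\Gamma(t,s)\,dM(s)$, where $x^0=\mathbb Ex$ solves (2). The $M_i$ are orthogonal, so

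$$\mathbb E\|\Delta_{ji}(t)\|^2=\|\Delta^0_{ji}(t)\|^2+\sum_l\int_{t_0}^t(\Gamma_{jl}-\Gamma_{il})^2(t,s)\,q_l(s)\,ds.\tag{5}$$

Define

$$K_{il}(t,s)=\sum_j\alpha_{ij}(t)(\Gamma_{jl}-\Gamma_{il})^2(h_{ij}(t),s),\qquad q_i^0(t)=\sum_j\alpha_{ij}(t)\|\Delta_{ji}^0(h_{ij}(t))\|^2,$$

and let $K$ also denote the Volterra operator with this kernel. Assumption 2.1 and (5) give $q\le\varepsilon(q^0+Kq)$. Both $q$ and the kernel are locally bounded, so iteration yields

$$q\le\sum_{m\ge0}\varepsilon^{m+1}K^mq^0.\tag{6}$$

This is a time-varying form of the mean square small gain argument (see Elia, 2005). By (4), applied to each coordinate of $x^0$,

$$q_i^0(t)\le C\omega^2\Big(1\{t\le t_0+\tau\}+\sum_lK_{il}(t,t_0)+\sum_l\int_{t_0}^{t_0+\tau_1}K_{il}(t,u)\,du\Big),\tag{7}$$

where $\omega$ is the initial disagreement and $C$ does not depend on $t_0$.

We need four auxiliary lemmas. For a column $p=\Gamma(\cdot,s)e_l$, write $p^2=(p_i^2)_i$ and

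$$\gamma_i(t)=\sum_j\alpha_{ij}(t)(p_j-p_i)^2(g_{ij}(t)).$$

**Lemma 2.1.** *For almost every $t>s$, we have $\dot p_i^2\le D\gamma_i$ and*

$$\frac{d}{dt}p_i^2-(\mathcal Ap^2)_i\le-(1-D\tau_1)\gamma_i(t)+D\int_{t-\tau_1}^t\gamma_i(u)\,du.\tag{8}$$

**Proof.** The first claim is the Cauchy–Schwarz inequality. The left side of (8) equals

$$-\gamma_i+2\sum_j\alpha_{ij}\,(p_j-p_i)(g_{ij})\,\big(p_i(t)-p_i(g_{ij})\big).$$

Terms with $g_{ij}<s$ vanish. In the others, write the last factor as the integral of $\dot p_i$ and use $2|a\,\dot p_i(u)|\le Da^2+\gamma_i(u)$. $\Box$

When $D\tau_1\le1/8$, set $\beta=D(1+2D\tau_1)$ and $\theta=e^{-\beta\tau_1}$. Then

$$D\le\beta\theta,\qquad\beta\le5D/4,\qquad1/\theta<1.17.$$

The next lemma combines the classical non-oscillation argument (Győri and Ladas, 1991) with a standard contraction argument.

**Lemma 2.2.** *Let $D\tau_1\le1/8$. Call a solution $z$ of (2) $\beta$-positive at $s$ if each $e^{\beta t}z_i(t)$ is nonnegative and nondecreasing on $[s-\tau_1,s]$.*

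1. *Such a solution remains $\beta$-positive at all later times. In particular, $\Gamma(t,s)$ is a stochastic matrix for $t\ge s$.*
2. *If the topology is UJC, there are $C,\rho>0$ such that $|\Gamma_{jl}-\Gamma_{il}|(t,s)\le Ce^{-\rho(t-s)}$.*

**Proof.** Let $Z=e^{\beta t}z$ and $\tilde\alpha_{ij}=\alpha_{ij}e^{\beta(t-g_{ij})}$, so that $\sum_j\tilde\alpha_{ij}\le\beta$. Then

$$\dot Z_i=\Big(\beta-\sum_j\tilde\alpha_{ij}\Big)Z_i+\sum_j\tilde\alpha_{ij}\big(Z_i(t)-Z_i(g_{ij})+Z_j(g_{ij})\big).$$

The Picard iterates started from the constant extension are nonnegative and nondecreasing. This proves assertion 1. It also gives $z_i(g_{ij})\le z_i(t)/\theta$, and hence

$$\dot z_i+\beta z_i\ge\Big(\beta-\theta^{-1}\sum_j\alpha_{ij}\Big)z_i+\sum_j\alpha_{ij}z_j(g_{ij}).\tag{9}$$

Let $p$ be a column. Since $|\dot p_i|\le D$, both $p+1$ and $2-p$ are $\beta$-positive at $s+\tau_1$. Suppose that $z=p-a$ and $z'=b-p$ are $\beta$-positive at $s_0$. Put

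$$s_m=s_0+m(T_0+\tau_1),\qquad c=e^{-\beta(T_0+\tau_1)}\min\{1,k\delta_0\}.$$

Let $U_m=\{i:z_i(s_m)\ge c^m(b-a)/2\}$, and define $U_m'$ from $z'$ in the same way. Then $U_0\cup U_0'=\mathcal V$.

By (9), $U_{m+1}$ contains $U_m$ and every agent that listens to some fixed member of $U_m$ for a time $\delta_0$ during $[s_m+\tau_1,s_{m+1}]$. The same holds for $U'_m$. A set containing the root of the corresponding spanning tree therefore grows, unless it already equals $\mathcal V$. So one of $U_N,U'_N$, say $U_N$, equals $\mathcal V$.

On $[s_N,s_N+2\tau_1]$ we now have $z_i\ge\underline z:=\theta^2c^N(b-a)/2$. On the second half of this interval, the right side of (9) is at least $\beta\theta\underline z$. Thus $z-\theta\underline z$ is $\beta$-positive at $s_N+2\tau_1$. The interval $[a,b]$ has shrunk by a fixed factor in a fixed time, which proves assertion 2. $\Box$

The following observation is a version of Lemma 4.1 of Zong, Li and Zhang (2019).

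**Lemma 2.3.** *If all $\mathbb E\|\Delta_{ji}(t)\|^2$ decay exponentially, the states converge almost surely and in $L^2$ to a common limit.*

**Proof.** The $L^2$ norm of the drift in (1) is integrable in time, and $M_i$ is bounded in $L^2$. So each $x_i$ converges in both senses. The limits agree because $\Delta_{ji}\to0$ in $L^2$. $\Box$

To prove almost sure divergence, we use the functional $[Z]=(\mathbb EZ^{-1/4})^{-4}$ of a random variable $Z\ge0$. It is monotone and homogeneous.

**Lemma 2.4.** *There is an absolute constant $c_0>0$ for which the following hold.*

1. *$[Z+Z']\ge[Z]+[Z']$.*
2. *Suppose that, conditionally on $\mathcal F$, a vector $G$ is Gaussian with any mean and with covariance of trace at least $V$, where $V\ge0$ is $\mathcal F$-measurable. Then $[\|G\|^2]\ge c_0[V]$.*
3. *If $[Z_r]$ grows exponentially in $r$, then $Z_r\to\infty$ almost surely and $\mathbb EZ_r\to\infty$.*

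**Proof.** Assertion 1 is the reverse Minkowski inequality. If $\lambda_i$ are the eigenvalues of the conditional covariance, then

$$\mathbb E(e^{-t\|G\|^2}\mid\mathcal F)\le\prod_i(1+2t\lambda_i)^{-1/2}\le(1+2tV)^{-1/2}.$$

Integration against $t^{-3/4}dt$ gives $\mathbb E(\|G\|^{-1/2}\mid\mathcal F)\le CV^{-1/4}$ with $C$ absolute. This proves assertion 2. In assertion 3, $\sum_rZ_r^{-1/4}$ has finite mean, so $Z_r\to\infty$ almost surely. Fatou's lemma gives the rest. $\Box$

## 3 Networks with fixed directed topologies

**Theorem 3.1.** *Let $\mathcal G$ be fixed and $g_{ij}(t)=t-\tau_{ij}$ with constants $\tau_{ij}\in[0,\tau_1]$. Suppose that*

$$k(\sigma^2+2d\tau_1)<1.\tag{10}$$

*Then each of the four notions of consensus holds if and only if $\mathcal G$ contains a spanning tree. In that case $\mathbb E\|\Delta_{ji}(t)\|^2$ decays exponentially.*

**Proof.** Without a spanning tree, there are two disjoint groups that listen to no outside agent. If each starts at its own constant value, neither moves. Assume from now on that there is a spanning tree.

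*Step 1: noise-free stability.* The characteristic matrix of (2) is given by

$$(\chi(\lambda)v)_i=\lambda v_i+\sum_j\alpha_{ij}e^{-\lambda\tau_{ij}}(v_i-v_j).$$

Suppose that $\chi(\lambda)v=0$ with $v\ne0$, $\lambda=a+\mathrm ib\ne0$ and $a\ge0$. Choose $i$ with $|v_i|$ maximal, and put $Z=\sum_j\alpha_{ij}e^{-\lambda\tau_{ij}}$ and $W=\sum_j\alpha_{ij}e^{-a\tau_{ij}}\le D$. Then $|\lambda+Z|\le W$, so $|b|\tau_1\le2D\tau_1<1$. Hence

$$\operatorname{Re}Z\ge W(1-b^2\tau_1^2/2)\ge0,\qquad|\operatorname{Im}Z|\le W|b|\tau_1.$$

These bounds give the contradiction

$$|\lambda+Z|^2\ge a^2+W^2+b^2(1-2W\tau_1)>W^2.$$

Moreover, $\chi(\lambda)\mathbf 1=\lambda\mathbf 1$, and zero is a simple eigenvalue of $\chi(0)=k\mathcal L$. Thus (2), taken modulo $\mathbf 1$, has no characteristic root with nonnegative real part. It is therefore exponentially stable (Hale and Verduyn Lunel, 1993). For small $\rho\ge0$, the matrix

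$$H_{il}(\rho)=\sum_j\alpha_{ij}\int_0^\infty e^{\rho t}(\Gamma_{jl}-\Gamma_{il})^2(t,0)\,dt$$

is finite and continuous in $\rho$.

*Step 2: $\operatorname{spr}H(0)\le(1-2D\tau_1)^{-1}$.* We have $H_{il}=0$ unless $i$ is reachable from $l$. So it suffices to treat the diagonal block of a strongly connected component $\mathcal C$. Choose $\pi_i>0$, $i\in\mathcal C$, such that $\sum_{i,j\in\mathcal C}\pi_i\alpha_{ij}(v_j-v_i)=0$ for all $v$.

Let $l\in\mathcal C$ and $p=\Gamma(\cdot,0)e_l$. Then $p_j=0$ for each $j\notin\mathcal C$ to which a member of $\mathcal C$ listens. For $S>0$, the weight $\phi(t)=(1-t/S)_+$ is convex and nonincreasing, so $0\le\phi(t)-\phi(t+\tau_{ij})\le\tau_1|\phi'(t)|$. Consequently,

$$\sum_{i\in\mathcal C}\pi_i\int_0^\infty\phi\,(\mathcal Ap^2)_i=\sum_{i\in\mathcal C}\sum_j\pi_i\alpha_{ij}\int_0^\infty\phi(t+\tau_{ij})(p_j^2-p_i^2)(t)\,dt\le D\tau_1\sum_{i\in\mathcal C}\pi_i\int_0^\infty|\phi'|p_i^2.$$

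Multiply (8) by $\pi_i\phi$, sum over $\mathcal C$ and integrate by parts. This gives

$$(1-D\tau_1)\sum_{i\in\mathcal C}\pi_i\int_0^\infty|\phi'|p_i^2+(1-2D\tau_1)\sum_{i\in\mathcal C}\pi_i\int_0^\infty\phi\gamma_i\le\pi_l.$$

Letting $S\to\infty$, we get $\sum_{i\in\mathcal C}\pi_iH_{il}(0)\le\pi_l/(1-2D\tau_1)$, which proves the claim.

*Step 3.* By (10), $\varepsilon e^{\rho\tau_2}\operatorname{spr}H(\rho)<1$ for small $\rho>0$. Choose a positive vector $v$ and $r<1$ with $\varepsilon e^{\rho\tau_2}H(\rho)v\le rv$. The operator $\varepsilon K$ maps $ve^{-\rho t}$ to a function bounded by $rve^{-\rho t}$. Since $q^0\le Cve^{-\rho t}$, (6) gives $q\le Cve^{-\rho t}$. Now apply (5) and Lemma 2.3. $\Box$

**Remark 3.1.** Neither coefficient in (10) can be lowered uniformly over graphs. For $\tau_1=0$ and $d\ge2$, this follows by applying the necessary condition $k\sigma^2<N/(N-1)$ of Zong, Li and Zhang (2019) to long cycles. For the other coefficient, arrange $L$ layers of $d$ agents in a cycle, each layer listening to the next. With $\varphi=2\pi/L$, the characteristic equation $\lambda e^{\lambda\tau_1}=D(e^{\mathrm i\varphi}-1)$ has a root with real part $D(D\tau_1-\frac12)\varphi^2+O(\varphi^3)$.

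## 4 Networks with switching directed topologies

### 4.1 Consensus conditions

Switching digraphs have no common invariant weights, so we use the rows of $\Gamma$ as weights. For delay-free averaging, time-varying weights of this kind appear in Touri and Nedić (2014).

**Lemma 4.1.** *Suppose that $D\tau_1\le1/8$ and $h_{ij}\le g_{ij}$ for all $i,j$. Fix $r$ and $t$, and let $\pi_i(u)=\Gamma_{ri}(t,u)$. Then, for all $l$ and $s\le t$,*

$$\sum_i\int_s^t\pi_i(u)K_{il}(u,s)\,du\le\kappa\,\pi_l(s),\qquad\kappa=48e^{\beta\tau_2}.$$

*If $\tau_1=\tau_2=0$, one may take $\kappa=1$.*

**Proof.** Let $\zeta\ge0$ vanish before $s$ and satisfy $\zeta(s)=1$. Suppose that it is absolutely continuous after $s$, except possibly for a downward jump of size $J$ at some $s'\le t$. Suppose also that

$$\dot\zeta(u)\le-D\sup_{[u-\tau_1,u]}\zeta\quad\text{for almost every }u>s.$$

Applying (3) to $v=\zeta e_l$ and using $v_r(t)\ge0$, we obtain

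$$J\pi_l(s')+\sum_i\int_s^t\pi_i(u)\alpha_{il}(u)\zeta(g_{il}(u))\,du\le\pi_l(s).$$

The choice $\zeta(u)=e^{-\beta(u-s)}$ gives

$$\sum_i\int_s^t\pi_i(u)\alpha_{il}(u)e^{-\beta(g_{il}(u)-s)}1\{g_{il}(u)\ge s\}\,du\le\pi_l(s).\tag{11}$$

Next, replace this function by $\frac12e^{-\beta(s'-s)-4D(u-s')}$ for $u\ge s'$. The differential inequality still holds, because $2e^{-1/2}>1/\theta$ and $4>e^{1/2}$. Hence

$$\pi_l(s')\le2e^{\beta(s'-s)}\pi_l(s),\qquad s\le s'\le t.\tag{12}$$

Let $p=\Gamma(\cdot,s)e_l$ and $E=\sum_i\int_s^t\pi_i\gamma_i$. Apply (3) to $p^2$. By (8) and (12),

$$0\le p_r(t)^2\le\pi_l(s)-(1-D\tau_1-2D\tau_1/\theta)E.$$

Thus $E\le2\pi_l(s)$. Without delays, $E\le\pi_l(s)$ and $K_{il}(u,s)=\gamma_i(u)$, which proves the last assertion.

In general, only the terms with $h_{ij}(u)\ge s$ contribute to $K_{il}(u,s)$. For these terms,

$$|p_j-p_i|(h_{ij})\le|p_j-p_i|(g_{ij})+\int_{h_{ij}}^{g_{ij}}|\dot p_j|+\int_{h_{ij}}^{g_{ij}}|\dot p_i|.$$

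We bound the three summands in the squared norm $\sum_{i,j}\int_s^t\pi_i\alpha_{ij}(\cdot)^2\,du$. The first contributes at most $E$. For the second,

$$\Big(\int_{h_{ij}}^{g_{ij}}|\dot p_j|\Big)^2\le\frac{e^{\beta\tau_2}}{\beta}\int_s^{g_{ij}}e^{-\beta(g_{ij}-v)}D\gamma_j(v)\,dv.$$

By Fubini's theorem and (11), with $(j,v)$ in place of $(l,s)$, it contributes at most $e^{\beta\tau_2}E$. For the third,

$$\Big(\int_{h_{ij}}^{g_{ij}}|\dot p_i|\Big)^2\le\frac{2e^{\beta\tau_2/2}}{\beta}\int_{u-\tau_2}^ue^{-\beta(u-v)/2}D\gamma_i(v)\,dv.$$

By (12), it contributes at most $8e^{\beta\tau_2}E$. The triangle inequality and $(2+\sqrt8)^2<24$ finish the proof. $\Box$

**Theorem 4.2.** *Suppose that $h_{ij}\le g_{ij}$ for all $i,j$, and that*

$$kd\tau_1\le\tfrac18,\qquad48k\sigma^2\exp\big(kd\tau_2(1+2kd\tau_1)\big)<1.\tag{13}$$

*Then, for arbitrary switching, mean square weak consensus, mean square strong consensus and noise-free consensus are equivalent. If the topology is UJC, all four notions of consensus hold and $\mathbb E\|\Delta_{ji}(t)\|^2$ decays exponentially. If $\tau_1=\tau_2=0$, condition (13) may be replaced by $k\sigma^2<1$.*

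**Proof.** Mean square weak consensus implies noise-free consensus, since $\mathbb Ex=x^0$.

Assume noise-free consensus. For a solution of (2), let $\omega(S)$ be its disagreement on $[S-\tau,S]$, so that $\omega(S)\to0$. By (4), the solution stays within $C\omega(S)$ of $z_1(S)\mathbf 1$ after time $S$. Hence each solution, and each column of $\Gamma(\cdot,s)$, converges to a multiple of $\mathbf 1$.

For a locally bounded function $v\ge0$, put

$$|v|_S=\sup_{r,\ t\ge S}\sum_l\int_S^t\Gamma_{rl}(t,u)v_l(u)\,du.$$

Call $v$ *negligible* if $|v|_S\to0$ as $S\to\infty$. Lemma 4.1 gives $|Kv|_{t_0}\le\kappa|v|_{t_0}$, and $\varepsilon\kappa<1$.

Applying (7) with initial time $S$, and then Lemma 4.1, we get $|q^0|_S\le C\omega(S)^2$. So $q^0$ is negligible. For $S\ge s+\tau$, the same bound holds for $K_{\cdot l}(\cdot,s)$, with $\omega(S)\le1$ now the disagreement of $\Gamma(\cdot,s)e_l$. By dominated convergence, $Kv$ is negligible whenever $v$ is bounded with compact support.

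Splitting a negligible $v$ at a time $S'$ now gives $\limsup_{S\to\infty}|Kv|_S\le\kappa|v|_{S'}$. So $K$ preserves negligibility. The series (6) converges in $|\cdot|_{t_0}$, and therefore $q$ is negligible.

Write

$$x(t)=\Big(x^0(t)+\int_{t_0}^S\Gamma(t,u)\,dM(u)\Big)+\int_S^t\Gamma(t,u)\,dM(u).$$

As $t\to\infty$, the components of the bracket converge in $L^2$ to a common limit. Each component of the last term has second moment at most $|q|_S$, because $\Gamma_{rl}^2\le\Gamma_{rl}$. Hence

$$\limsup_{t,t'\to\infty}\mathbb E\|x_i(t)-x_j(t')\|^2\le4|q|_S.$$

Letting $S\to\infty$ proves mean square strong consensus.

Finally, let the topology be UJC. Lemma 2.2 gives $K_{il}(t,s)\le Ce^{-2\rho(t-s)}$, so $K^mq^0\le C^{m+1}e^{-\rho t}\mathbf 1$ by induction. Therefore

$$|q|_S\le\sum_m\min\{C^{m+1}e^{-\rho S},\ C(\varepsilon\kappa)^m\}.$$

Splitting the sum at a small multiple of $S$ shows that it decays exponentially in $S$. Now split the integral in (5) at $t/2$, and use $(\Gamma_{jl}-\Gamma_{il})^2\le|\Gamma_{jl}-\Gamma_{il}|(\Gamma_{jl}+\Gamma_{il})$. For $t\ge2t_0$,

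$$\mathbb E\|\Delta_{ji}(t)\|^2\le Ce^{-\rho t/2}(1+|q|_{t_0})+2|q|_{t/2}.$$

Lemma 2.3 completes the proof. $\Box$

**Remark 4.1.** Almost sure consensus cannot be added to the first equivalence, even without delays. Take $n=2$ and $x_1=0$. Let agent 2 listen to agent 1 without noise, and so rarely that $x_2(t)=u(t)e_1$ with $u(t)\downarrow0$ and $u(t)^2\log t\to\infty$. Let agent 3 always listen to both, with $f(x)=\sigma x^{(1)}e_2$, where superscripts denote coordinates. Noise-free consensus holds. However, the variables $x_3^{(2)}(m+1)-e^{-2k}x_3^{(2)}(m)$ are independent centered Gaussians with variances at least $cu(m+1)^2$. By the Borel–Cantelli lemma, they exceed $1$ infinitely often.

### 4.2 Necessity of the restrictions

Both the ordering of the delays and the exponential factor in (13) are needed. In the following construction, a messenger passes on noise proportional to a large disagreement, while its measurement term reduces that disagreement very little.

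**Theorem 4.3.** *There is an absolute constant $C_1$ with the following property. Let the delays be uniform, and suppose that*

$$\tau_2<\tau_1,\qquad\text{or}\qquad kd\tau_1\ge\pi/2,\qquad\text{or}\qquad k\sigma^2e^{kd(\tau_2-\tau_1)}\ge C_1.$$

*Then there is a periodic UJC network with $N\le d+3$, $n=2$ and linear $f_{ji}$ that reaches neither mean square nor almost sure weak consensus.*

**Proof.** Recall that, for $a>0$, the equation $\dot y=-ay(t-\tau_1)$ is asymptotically stable exactly when $a\tau_1<\pi/2$. If $D\tau_1\ge\pi/2$, take a root, $d-1$ agents that listen to it and agree with it, and one agent that listens to these $d$ agents. Consensus then fails without noise.

Now let $D\tau_1<\pi/2$. Take a leader $\mathsf o$, a receiver $\mathsf r$, $d-1$ copies of the receiver, and two messengers $\mathsf m_1,\mathsf m_2$. Only two channels are noisy:

$$f_{\mathsf m_1\mathsf r}(x)=\sigma x^{(1)}e_2,\qquad f_{\mathsf m_2\mathsf r}(x)=\sigma x^{(2)}e_1.$$

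Choose $\delta>0$ smaller than every positive delay, with $D\delta\le1/8$. If $\tau_2<\tau_1$, require also $2\delta\le\tau_1-\tau_2$. Edges are inactive unless stated otherwise.

*Step 1: a cycle with messenger $\mathsf m$.* The cycle begins with a reset of length $R$. During the reset the copies listen to $\mathsf r$, while $\mathsf m$ listens to $\mathsf r$ if $\tau_2<\tau_1$ and to $\mathsf o$ otherwise. Measure time from the end of the reset. We describe the rest of the cycle together with its scalar noise-free motion in the limit $R\to\infty$, in which the reset is exact. Let $y=z_{\mathsf r}(0)-z_{\mathsf o}$.

- *Case $\tau_2<\tau_1$.* The messenger listens to $\mathsf o$ during $[0,\delta]$, and $\mathsf r$ listens to $\mathsf m$ during the *window* $[\tau_1-\delta,\tau_1]$. In the window,
$$(z_{\mathsf r}-z_{\mathsf m})(t-\tau_1)=0,\qquad(z_{\mathsf r}-z_{\mathsf m})(t-\tau_2)=k\delta y.$$
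Put $\mu=0$ and $\nu=k\delta$.

- *Case $\tau_2\ge\tau_1$.* Let $\zeta=1$ on $(-\infty,0]$, let $\dot\zeta=-D\zeta(t-\tau_1)$ up to the first zero of $\zeta$, if there is one, and let $\zeta=0$ afterwards. Then $\zeta$ is nonincreasing, so $0\le\zeta(t)\le e^{-Dt}$.

  Put $b=(\tau_2-\delta)_+$. The messenger listens to $\mathsf r$ and its copies until time $b$, or until the first zero of $\zeta$ if that comes earlier. Thus $z_{\mathsf r}-z_{\mathsf m}=\zeta y$ up to time $b$. Then $\mathsf r$ listens to $\mathsf m$ during the *window* $[b,b+\delta]$. It moves by $-\mu y$, where
$$0\le\mu\le\bar\mu:=2k\delta e^{-D(\tau_2-\tau_1)}\le\tfrac14.$$
In the window, $(z_{\mathsf r}-z_{\mathsf m})(t-\tau_2)$ equals $y$ if $\tau_2>0$, and $e^{-kt}y$ if $\tau_2=0$. Put $\nu=1$.

In both cases, the cycle multiplies $y$ by $1-\mu$. The difference that enters the noise term in the window is $y$ times a number in $[\nu/2,\nu]$.

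*Step 2: epochs.* An epoch of type $j\in\{1,2\}$ consists of $J$ cycles with messenger $\mathsf m_j$, followed by a pause of length $\tau$. The two types alternate, so the topology is periodic and UJC. With constant initial data, every epoch starts from a constant history. Take $J=\lfloor1/(2\bar\mu)\rfloor$ in the second case, and leave $J$ free in the first. Then $(1-\mu)^J\ge1/2$.

For $z\in\mathbb R^N$, run (2) through an epoch of type $j$ from the constant history $z$. Let $\Lambda_j(z)$ be the time average of $(z_{\mathsf r}-z_{\mathsf m_j})(t-\tau_2)$ over the windows. This linear form vanishes on $\mathbf 1$. As $R\to\infty$, it converges to $\nu'(z_{\mathsf r}-z_{\mathsf o})$ with $\nu'\ge\nu/4$.

In the same limit, a unit impulse given to $\mathsf r$ in a window leaves $z_{\mathsf r}-z_{\mathsf o}\ge(1-k\delta)/2\ge7/16$ at the end $t_{\rm e}$ of the epoch. The convergence is uniform in the time of the impulse, because each reset is exponentially stable. So, for large $R$,

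$$\Lambda_j\big(\Gamma(t_{\rm e},t)e_{\mathsf r}\big)\ge\nu/10\qquad\text{for }j=1,2\text{ and all }t\text{ in the windows}.$$

*Step 3: growth.* In an epoch of type 1 starting at $t_{\rm s}$, the first coordinates evolve without noise. Given the past at $t_{\rm s}$, the variable $\Lambda_2(x^{(2)}(t_{\rm e}))$ is therefore Gaussian. Its variance is at least

$$\frac{k^2\sigma^2\nu^2}{100}\int_{\rm windows}\big(x^{(1)}_{\mathsf r}-x^{(1)}_{\mathsf m_1}\big)^2(t-\tau_2)\,dt\ \ge\ A\,\Lambda_1(x^{(1)}(t_{\rm s}))^2,\qquad A=\frac{k^2\sigma^2\nu^2J\delta}{100},$$

by Jensen's inequality. The same holds for type 2, with the indices exchanged.

If $\tau_2<\tau_1$, choose $J$ so that $c_0A\ge2$, and then choose $R$. Otherwise, $J\ge1/(4\bar\mu)$ gives $A\ge k\sigma^2e^{D(\tau_2-\tau_1)}/800$, so $c_0A\ge2$ if $C_1=1600/c_0$. Start with $\Lambda_1(x^{(1)})\ne0$. By Lemma 2.4, the disagreement at the starts of the epochs tends to infinity almost surely and in mean square. $\Box$

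## 5 Networks with switching balanced topologies

In this section every $\mathcal G(t)$ is balanced and $g_{ij}(t)=t-\tau_1$. No ordering of the delays is assumed. The *persistent graph* is the undirected graph that joins $i$ and $j$ when $\int_0^\infty(a_{ij}+a_{ji})=\infty$.

### 5.1 Consensus conditions

Let $D\tau_1\le1/8$ and $p=\Gamma(\cdot,s)e_l$. Balance gives $\sum_i(\mathcal Av)_i=0$ for every $v$. So $p(t)$ is a probability vector for $t\ge s$, and summing (8) gives

$$\sum_i\int_s^\infty\gamma_i\le\frac1{1-2D\tau_1}\le\frac43.\tag{14}$$

This estimate alone bounds the integral of the kernel $K$ by a multiple of $1+(D\tau)^2$. To do better, we bound the total variation of $p$ above each level. Related bounds for delay-free averaging are due to Chazelle (2011) and Hendrickx and Tsitsiklis (2013). We need one that allows a delay and does not depend on $N$.

**Lemma 5.1.** *If $D\tau_1\le1/8$, then for every $\xi\in(0,1]$,*

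$$\sum_i\int_s^\infty|\dot p_i|\,1\{p_i>\xi\}\,dt\le\frac1{\theta^2\xi},\tag{15}$$

$$\sum_i\int_s^\infty\min\{\dot p_i^2,\ \beta\xi|\dot p_i|\}\,1\{p_i\le\xi\}\,dt\le\frac{4\beta\xi}{\theta}.\tag{16}$$

**Proof.** Since $p$ is constant on $[s,s+\tau_1]$, consider $t\ge s+\tau_1$. By Lemma 2.2 and balance, $y=p+\dot p/\beta$ is a probability vector. Integrating $\dot p=\beta(y-p)$ and using (2), we get

$$y(t)=\Big(\theta I-\frac k\beta\mathcal L(t)\Big)p(t-\tau_1)+\int_{t-\tau_1}^t\beta e^{-\beta(t-u)}y(u)\,du.$$

The matrix here is nonnegative, and all its row and column sums equal $\theta$. The weight in the integral has mass $1-\theta$.

For a function $F$ on $[0,1]$, put $X=\sum_iF(p_i)$ and $Y=\sum_iF(y_i)$. If $F$ is concave, Jensen's inequality gives

$$Y(t)\ge\theta X(t-\tau_1)+\int_{t-\tau_1}^t\beta e^{-\beta(t-u)}Y(u)\,du.\tag{17}$$

Define a positive measure $\mu_t$ on $[0,1]$ by

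$$\mu_t(F)=\theta X(t)+\beta\int_{t-\tau_1}^t\Big(\theta X(u)+(e^{-\beta(t-u)}-\theta)Y(u)\Big)du.$$

It has mass $N$ and first moment $1$, and it dominates $\theta\sum_i\delta_{p_i(t)}$.

For concave $F\in C^1$, let $R_F(u,v)=F(u)+F'(u)(v-u)-F(v)\ge0$. Differentiation and (17) yield

$$\frac d{dt}\mu_t(F)\ge\theta(\dot X+\beta X-\beta Y)=\beta\theta\sum_iR_F(p_i,y_i).\tag{18}$$

For (16), take $F(u)=u-u^2/(4\xi)$ for $u\le2\xi$ and $F(u)=\xi$ otherwise. Then $0\le F(u)\le u$, so $0\le\mu_t(F)\le1$. For $u\le\xi$,

$$R_F(u,v)\ge\frac{\min\{(v-u)^2,\ \xi|v-u|\}}{4\xi}.$$

This is an equality when $|v-u|\le\xi$, and it follows from convexity in $v$ otherwise. Integrating (18) proves (16).

For (15), use the function

$$H(u,v)=\min\{uv,\ \xi u,\ \xi v\}.$$

It is symmetric and concave in each variable on $\mathbb R^2$. On $[0,1]^2$ we have $0\le H\le uv$, so

$$0\le\iint H\,d\mu_t\,d\mu_t\le1.$$

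Smooth $H$ in both variables with the same nonnegative, even mollifier supported in $[-a,a]$. The result $H_a$ is again symmetric and concave in each variable.

By the product rule, the derivative of $\iint H_a\,d\mu_t\,d\mu_t$ is twice the derivative of $\mu_t(F)$ with $F=\int H_a(\cdot,v)\,\mu_t(dv)$ held fixed. (In integrated form this is immediate for symmetric polynomials, and it extends by $C^1$ approximation.) Apply (18), and in the $i$th term keep only the atom of $\mu_t$ at $p_i$:

$$\frac d{dt}\iint H_a\,d\mu_t\,d\mu_t\ge2\beta\theta^2\sum_iR_{H_a(\cdot,p_i)}(p_i,y_i).$$

If $p_i>\xi$, then $H=\xi\min\{u,v\}$ near $(p_i,p_i)$. So $\partial_uH_a(p_i,p_i)=\xi/2$ for small $a$. Since $H\le\xi\min\{u,v\}$ everywhere,

$$\lim_{a\to0}R_{H_a(\cdot,p_i)}(p_i,y_i)\ge\frac\xi2|y_i-p_i|=\frac{\xi|\dot p_i|}{2\beta}.$$

Integration in time and Fatou's lemma prove (15). $\Box$

**Lemma 5.2.** *If $D\tau_1\le1/8$, then*

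$$\sum_i\int_s^\infty K_{il}(t,s)\,dt\le5+320D\tau\log(e+D\tau).$$

**Proof.** Let $I_t=[t-\tau,t]\cap[s,\infty)$. Denote the oscillations on $I_t$ of $p_i$, $\min\{p_i,\xi\}$ and $(p_i-\xi)_+$ by $o_i(t)$, $o_i^-(t)$ and $o_i^+(t)$. Then $o_i\le o_i^-+o_i^+$, and

$$(o_i^+)^2\le2\int_{I_t}(p_i-\xi)_+|\dot p_i|.$$

Also $o_i^-\le\xi$ and $o_i^-\le\int_{I_t}|\dot p_i|1\{p_i\le\xi\}$. Split this integral according to whether $|\dot p_i|\le\beta\xi$. One of the two parts is at least $o_i^-/2$. Use the Cauchy–Schwarz inequality if it is the first, and $o_i^-\le\xi$ if it is the second. In either case,

$$(o_i^-)^2\le(4\tau+2/\beta)\int_{I_t}\min\{\dot p_i^2,\ \beta\xi|\dot p_i|\}\,1\{p_i\le\xi\}.$$

Integrating (15) over the levels in $[\xi,1]$ gives

$$\sum_i\int_s^\infty(p_i-\xi)_+|\dot p_i|\le\theta^{-2}\log(1/\xi).$$

Together with (16), and with $\xi=1/(e+D\tau)$, this yields

$$\sum_i\int_s^\infty o_i^2\le\tau\Big(\frac{16(2\beta\tau+1)\xi}{\theta}+\frac4{\theta^2}\log\frac1\xi\Big)\le53\tau\log(e+D\tau).$$

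By balance, the out-degrees are also at most $d$. For $t\ge s+\tau_1$, comparing the times $h_{ij}(t)$ and $t-\tau_1$ gives

$$\sum_iK_{il}(t,s)\le3\sum_i\gamma_i(t)+6D\sum_io_i(t)^2.$$

For $t<s+\tau_1$, the left side is at most $2D$. Now integrate and use (14). $\Box$

**Theorem 5.3.** *Let every $\mathcal G(t)$ be balanced, let $g_{ij}(t)=t-\tau_1$, and suppose that*

$$kd\tau_1\le\tfrac18,\qquad k\sigma^2\big(5+320kd\tau\log(e+kd\tau)\big)<1.\tag{19}$$

*Then each of the four notions of consensus holds if and only if the persistent graph is connected. The mean of the common limit is $\frac1N\sum_ix_i(t_0)$.*

**Proof.** By Lemma 5.2, $\varepsilon K$ is a contraction on $L^1$. So (6) and (7) give $\sum_i\int_{t_0}^\infty q_i<\infty$. Hence $x$ is bounded in $L^2$, and the martingale

$$\sum_ix_i(t)=\sum_ix_i(t_0)+\sum_iM_i(t)$$

converges almost surely and in $L^2$. Moreover, (4), (5) and (14) give

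$$\sum_{i,j}\int_{t_0}^\infty\alpha_{ij}(t)\,\mathbb E\|\Delta_{ji}(t-\tau_1)\|^2\,dt<\infty.\tag{20}$$

Suppose that the persistent graph is connected. By (15), $(p_i-\xi)_+$ converges for every $\xi>0$, so each column $p$ converges. By (14), its limits agree across persistent edges, and hence they all agree. Dominated convergence in (4) and (5) gives mean square weak consensus. Since the average converges, the consensus is strong and has the stated mean.

Let $b_i$ be the drift of $x_i$. Balance gives

$$2\sum_ix_i(t-\tau_1)^Tb_i(t)=-\sum_{i,j}\alpha_{ij}\|\Delta_{ji}(t-\tau_1)\|^2\le0.$$

By Itô's formula, the drift of $\|x\|^2$ is therefore at most

$$2\sum_i\|b_i(t)\|\,\|x_i(t)-x_i(t-\tau_1)\|+\frac d{dt}\sum_i\operatorname{tr}\langle M_i\rangle.$$

The functions $\mathbb E\|b_i\|^2$ are integrable by (20). Since $q$ is integrable, so are the functions $\mathbb E\|x_i(t)-x_i(t-\tau_1)\|^2$. The displayed bound thus has a finite expected time integral.

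A nonnegative continuous semimartingale whose drift is bounded above by an integrable nonnegative process converges almost surely (Liptser and Shiryaev, 1989). So $\|x\|^2$ converges almost surely, and hence so does

$$\sum_{i<j}\|\Delta_{ji}\|^2=N\|x\|^2-\Big\|\sum_ix_i\Big\|^2.$$

Its limit is zero by mean square consensus. This proves almost sure strong consensus.

Conversely, since $x$ is bounded in $L^2$, each of the four notions implies $\mathbb E\Delta_{ji}\to0$, which is noise-free consensus. Suppose that the persistent graph has a component $U\ne\mathcal V$. Start (2) at $t_0$ from the indicator of $U$. By Lemma 2.2, the solution stays in $[0,1]^N$. By balance,

$$\Big|\frac d{dt}\sum_{i\in U}z_i\Big|\le\sum_{i\in U,\,j\notin U}(\alpha_{ij}+\alpha_{ji}).$$

For large $t_0$, the integral of the right side over $[t_0,\infty)$ is below $1/4$. Then $z_i\ge3/4$ on $U$ and $z_i\le1/4$ outside $U$ at all times, a contradiction. $\Box$

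### 5.2 Necessity of the logarithm

For large $\tau_2$, condition (19) requires $k^2\sigma^2\tau_2$ to be at most of order $1/\log\tau_2$. The power of the logarithm cannot be improved, even if each agent has at most one neighbor at a time.

**Theorem 5.4.** *Fix $\sigma$, $\tau_1$ and $\delta>0$. Let $\tau_2$ be sufficiently large and suppose that*

$$\eta:=k^2\sigma^2\tau_2\ge(\log\tau_2)^{\delta-1}.$$

*Then there is a periodic UJC network with uniform delays, all of whose graphs are undirected matchings, that reaches neither mean square nor almost sure weak consensus.*

**Proof.** We use rounds starting at $t_r=2(r-1)\tau_2$, $r\ge1$. Edges are active only during $[t_r,t_r+\tau_2]$, and the initial data are constant. The noise intensities in round $r$ are then determined by $x(t_r)$.

*Step 1: the case $c_0\eta\ge2$.* Take four scalar agents and $f_{ji}(x)=\sigma x$. Use the matchings $\{12,34\}$ and $\{13,24\}$ in alternate rounds. Put

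$$u=x_1+x_2-x_3-x_4,\qquad v=x_1-x_2+x_3-x_4.$$

Under the first matching, $u$ has no drift. Its increment is conditionally Gaussian, with variance

$$2\eta\big((x_1-x_2)^2+(x_3-x_4)^2\big)(t_r)\ge\eta\,v(t_r)^2.$$

Under the second matching, $u$ and $v$ exchange roles. Lemma 2.4 gives divergence.

From now on let $c_0\eta<2$, and put $T=k\tau_2$ and $\bar m=\lfloor\sqrt T/4\rfloor$. For large $\tau_2$ we have

$$2k\tau_1\le1/8,\qquad T\ge\tau_2^{1/3},\qquad\log\bar m\ge\tfrac17\log\tau_2.$$

All constants below are independent of $k$ and $\tau_2$.

*Step 2: the network.* Let $(m_r)$ be a periodic sequence of integers in $[1,\bar m]$, to be chosen in Step 4, whose sum $P$ over one period lies in $[\bar m,2\bar m]$. Put $s_r=m_1+\dots+m_r$ and $n=100\bar mP$.

There are $2n$ agents $i^+,i^-$, $i\in\mathbb Z_n$, with states in $\mathbb R^n$. For $s\in\mathbb Z_n$, matching $s$ joins each $i^+$ to $(i+s)^-$. All channels of this matching have $f(x)=\sigma\|x\|e_s$.

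In round $r$, the matchings $s_{r-1}+1,\dots,s_r-1$ are used in turn, each for a time $\sqrt T/k$. This takes at most $\tau_2/4$. Matching $s_r$ is then used until $t_r+\tau_2$. The topology is periodic and UJC. Define

$$Q_r=\sum_i\|x_{(i+s_r)^-}(t_r)-x_{i^+}(t_r)\|^2,\qquad u_r=[Q_r].$$

*Step 3: a recursion.* We claim that there is an absolute constant $c_1>0$ such that

$$u_r\ge\frac{c_1\eta}{m_r}\sum_{r'<r:\ s_{r-1}-s_{r'}\le m_r^2}u_{r'}.\tag{21}$$

Fix such an $r'$, and put $m=m_r$ and $U=s_{r-1}-s_{r'}\le m^2$. Consider the noise-free response to a unit impulse, given to any agent at a time in $[t_{r'}+\tau_2/4,\ t_{r'}+\tau_2/2]$.

Suppose first that each matching averaged its pairs exactly. Let $w_i$ be the common value of $i^+$ and its latest partner. After round $r'$, $w$ is half a unit vector. Each further matching replaces $w_i$ by $(w_i+w_{i+1})/2$. At time $t_r$, the differences across matching $s_r$ are $w_{i+m}-w_i$. By Parseval's identity,

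$$\sum_i(w_{i+m}-w_i)^2=\frac1n\sum_{\varphi\in(2\pi/n)\mathbb Z_n}\cos^{2U}(\varphi/2)\sin^2(m\varphi/2)\ge\frac cm.\tag{22}$$

For the last inequality, keep the frequencies in $[1/(2m),1/m]$. There are at least $n/(15m)$ of them, and each term is at least $\frac34\sin^2(1/4)$.

In the actual motion, the sum of each pair is constant during a matching. The difference solves $\dot y=-2ky(t-\tau_1)$, with history in $[-1,1]$ by Lemma 2.2. Since $2k\tau_1\le1/8$, Halanay's inequality bounds the difference by $Ce^{-kt}$ after a time $t$.

Each matching thus differs from exact averaging by at most $Ce^{-\sqrt T}$ in the maximum norm, and averaging does not increase this norm. The total Euclidean error is at most $C\sqrt n(\bar m^2+1)e^{-\sqrt T}=o(\bar m^{-1/2})$. So the lower bound in (22) also holds for the actual response, with a smaller $c$.

Let $G_{r,r'}$ be the vector of the $s_{r'}$th coordinates of the differences in $Q_r$. Fewer than $n$ matchings are used between $t_{r'}$ and $t_r$. During this time, coordinate $s_{r'}$ therefore receives noise only from the last matching of round $r'$. This noise has total power $2k^2\sigma^2Q_{r'}$.

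Given the past at $t_{r'}$, the vector $G_{r,r'}$ is thus Gaussian. By the bound just proved, its covariance has trace at least

$$\frac cm\cdot2k^2\sigma^2Q_{r'}\cdot\frac{\tau_2}4=\frac{c\eta}{2m}Q_{r'}.$$

Different indices $r'$ in (21) use different coordinates, so $Q_r\ge\sum_{r'}\|G_{r,r'}\|^2$. Lemma 2.4 now gives (21).

*Step 4: the sequence $(m_r)$.* Define finite words $W_j(L)$ of positive integers as follows. The word $W_0(L)$ is empty. To form $W_j(L)$, go through the powers of two $m\ge4$ in $[L^{1/4},L^{1/2}]$ in increasing order. For each of them, write $m/4$ copies of the block $(m,W_{j-1}(m))$.

By induction, the entries of $W_j(L)$ sum to at most $L$. Indeed, the blocks belonging to $m$ sum to at most $m^2/2$. So all entries up to the end of these blocks sum to at most $m^2\le L$.

We claim that there are constants $b_j>0$ and $L_j$ with the following property. If $L\ge L_j$ and round $r'$ is followed by rounds whose sizes form $W_j(L)$, then

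$$u_{r'}+\sum_{r\text{ in the word}}u_r\ge b_j(\eta\log L)^j\,u_{r'}.\tag{23}$$

This is trivial for $j=0$. Let $j\ge1$. By (21), the first round of each block belonging to $m$ has $u_r\ge c_1\eta u_{r'}/m$. By induction, these $m/4$ blocks contribute at least

$$\tfrac14c_1\eta\,b_{j-1}(\eta\log m)^{j-1}u_{r'}.$$

For large $L$ there are at least $\frac14\log L$ values of $m$, and each satisfies $\log m\ge\frac14\log L$. This proves (23).

Fix $j$ with $(j+1)\delta>1$, and let $(m_r)$ repeat the word $(\bar m,W_j(\bar m))$. Its entries sum to a number in $[\bar m,2\bar m]$, as required. Let $A_v$ be the value of $u_r$ in the first round of the $v$th repetition.

For that round, the sum in (21) covers all rounds of the preceding $\lfloor\bar m/2\rfloor$ repetitions. By (23),

$$A_v\ge\frac{c_1b_j\eta^{j+1}(\log\bar m)^j}{\bar m}\sum_{v'=\max\{1,\,v-\lfloor\bar m/2\rfloor\}}^{v-1}A_{v'}.$$

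Choose initial data with $A_1>0$, so that all $A_v$ are positive. We have

$$\eta^{j+1}(\log\bar m)^j\ge7^{-j}(\log\tau_2)^{(j+1)\delta-1},$$

which tends to infinity with $\tau_2$. So, for large $\tau_2$, each $A_v$ with $v>\bar m/2$ is at least twice the average of its $\lfloor\bar m/2\rfloor$ predecessors. Hence $A_v$ grows exponentially, and Lemma 2.4 completes the proof. $\Box$

## 6 Critical control gains

**Theorem 6.1.** *The following statements hold for each of the four notions of consensus. In the asymptotic statements, $d$, $\sigma$ and $\tau_1$ are fixed and $\tau_2\to\infty$.*

1. *For every $\tau_2$, $k^*_{\rm fix}\ge1/(\sigma^2+2d\tau_1)$.*
2. *Both $k^*_{\rm und}$ and $k^*_{\rm bal}$ are of the form $\tau_2^{-1/2}(\log\tau_2)^{-1/2+o(1)}$.*
3. *If $\tau_2<\tau_1$, then $k^*_{\rm dir}=0$. If $\tau_2\ge\tau_1$, then $k^*_{\rm dir}$ lies between two positive absolute multiples of*
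$$\min\Big\{\frac1{d\tau_1},\ \frac{\log(1+d\tau_2/\sigma^2)}{d\tau_2}\Big\},$$
*where each entry is read as its limit when the delay is zero. Moreover,*
$$d\tau_2\,k^*_{\rm dir}=\log\tau_2-\log\log\tau_2+O(1).$$

**Proof.** Assertion 1 follows from Theorem 3.1.

A UJC topology has a connected persistent graph. For large $\tau_2$, condition (19) holds for all $k\le c(\tau_2\log\tau_2)^{-1/2}$, where $c>0$ depends on $d$ and $\sigma$. So Theorems 5.3 and 5.4 give, for every $\delta>0$ and large $\tau_2$,

$$c(\tau_2\log\tau_2)^{-1/2}\le k^*_{\rm bal}\le k^*_{\rm und}\le\sigma^{-1}\tau_2^{-1/2}(\log\tau_2)^{(\delta-1)/2}.$$

This proves assertion 2.

In assertion 3, the cases $\tau_2<\tau_1$ and $\tau_1=\tau_2=0$ follow directly from Theorems 4.2 and 4.3. In the remaining case, put $X=d\tau_2/\sigma^2$ and $T=kd\tau_2$, so that $k\sigma^2=T/X$. By Theorem 4.2, $k$ is admissible if

$$kd\tau_1\le1/8\qquad\text{and}\qquad48Te^{T(1+2kd\tau_1)}<X.$$

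Given the first inequality, the second holds when $T\le\frac1{50}\log(1+X)$, because $48Te^{5T/4}<e^{50T}-1$. By Theorem 4.3, every admissible $k$ satisfies

$$kd\tau_1<\pi/2\qquad\text{and}\qquad Te^T<C_1e^{\pi/2}X.$$

Since $e^T-1\le Te^T$, this implies $T\le C\log(1+X)$ with $C$ absolute. The two-sided estimate follows.

Finally, if $T=O(\log\tau_2)$, then $kd\tau_1\to0$ and $Tkd\tau_1\to0$. Both conditions then bound $T+\log T$ by $\log\tau_2+O(1)$, which gives the last formula. $\Box$

**Remark 6.1.** The examples in Theorems 4.3 and 5.4 use vector states to obtain almost sure divergence. For mean square consensus, Theorem 6.1 remains true if only $n=1$ and $f_{ji}(x)=\sigma x$ are allowed. Indeed, (6) is then an equality, and the initial data in all our examples can be taken along $e_1$. By (5), the scalar linear network on the same topology has at least the same mean square disagreement.

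## 7 Conclusion

The effect of a time-delay in a multiplicative noise term is governed by the class of topologies. On fixed digraphs, one local gain bound works for all such delays. On switching undirected or balanced graphs, the critical gain decays like $\tau_2^{-1/2}(\log\tau_2)^{-1/2+o(1)}$. On switching digraphs it decays like $\log\tau_2/(d\tau_2)$, and it vanishes when the noise term uses more recent states than the measurement term.

Several questions remain open. We have not determined the factor $(\log\tau_2)^{o(1)}$ in the balanced case, and the constants in (13) and (19) are not optimized. We also do not know whether the almost sure laws persist when only scalar agents are allowed. Finally, switching signals or delays that depend on the states are not covered, since the resolvent is then no longer deterministic.
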